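# Centrality-Aware Link Recommendations for Everyone: How Small Does the World Become?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A centrality-aware recommender shows a user the $k$ links that most reduce the expected sum of her distances to all other nodes. We ask what happens to the network when every user is served once in this way. We consider connected, undirected, unweighted graphs on $n$ nodes. We assume that $k$ is constant, that any non-neighbor may be recommended, and that acceptance probabilities are bounded below by a positive constant.

The answer depends on the schedule. If all recommendations are computed from one snapshot, the average distance can remain $\Omega(n)$, already for $k=1$. If users are served one at a time in an arbitrary order, then with high probability the diameter falls to $n^{1/3}(\log n)^{O(1)}$. If the order is random, it falls to $2^{\sqrt{2\log_2 n}}(\log n)^{O(1)}$. Both upper bounds are tight up to polylogarithmic factors, even for the average distance. The first is tight for $k=1$ and suitable unequal probabilities. The second is tight for every fixed $k$, even with equal probabilities.

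**Keywords:** Link Recommendations, Node Centrality, Small Worlds, Network Formation

## 1. INTRODUCTION

Recommendations change the network on which they are computed. Parotsidis, Pitoura and Tsaparas [14] proposed to exploit this. In their *centrality-aware link recommendation* (CALR) problem, a user $u$ accepts each suggested link with a known probability. The task is to suggest $k$ links that maximize the expected decrease in the sum of distances from $u$. Their motivation is a small world, which would serve the owner of the network as well as its users. Their objective and their experiments, however, treat each user in isolation.

In this paper, we ask whether the individual objective achieves the collective goal. *If every user receives a centrality-aware recommendation once, how large can the distances in the resulting network be?*

Two effects work against a small world. Users who see the same snapshot may all choose essentially the same shortcut. Also, the best link for a user may help nobody else. We determine how much each effect can cost. For constant $k$, unrestricted candidates, and probabilities bounded below by a constant, our contributions are the following. Logarithms are to base 2.

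- **One snapshot.** The average distance can remain at least $n/8$, with $k=1$ and equal probabilities (Proposition 5.1).
- **Arbitrary order.** If each recommendation is computed on the current graph, the final diameter is $O(n^{1/3}\log^{4/3}n)$ with high probability (Theorem 4.2). For $k=1$ and two probability values, some order leaves average distance $\Omega(n^{1/3})$ (Theorem 5.2).
- **Random order.** The final diameter is $O(2^{\sqrt{2\log n}}\log^3 n)$ with high probability (Theorem 4.3). With equal probabilities, there are graphs on which *every* order leaves average distance $2^{\sqrt{2\log n}}/(\log n)^{O(1)}$ (Theorem 5.7).

These results hold for exact CALR solutions and for the *Greedy*, *TopEdges* and *D-Greedy* algorithms of [14]. Thus one pass in random order makes all distances $n^{o(1)}$, but it need not make them polylogarithmic. In contrast, recommending one fixed node to everybody gives constant expected average distance.

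Section 2 reviews related work and Section 3 defines the process. Section 4 contains the upper bounds and Section 5 the lower bounds. Section 6 concludes.

## 2. RELATED WORK

Crescenzi et al. [3] add edges to improve the centrality of one node, and [14] introduces uncertain acceptance. Meyerson and Tagiku [12] choose edges centrally to minimize the average distance. Adding a linear number of random edges to any connected graph gives diameter $O(\log n)$ with high probability [10].

Selfish distance minimization is the subject of network creation games [7]. Bounds of the form $2^{O(\sqrt{\log n})}$ are known for the price of anarchy [4], and for the diameter of swap equilibria [1] and bounded-budget equilibria [5]. Our proofs use an observation from this literature: if a node gains little from every new link, then its shortest paths must spread out. Even-Dar and Kearns [6] study equilibria with distance-dependent prices, and Holme and Ghoshal [9] simulate agents who compete for closeness. Recent preprints show that the price of anarchy is not constant in the max-distance game [15] and the sum-distance game [16].

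The bounds above concern equilibria. Our users act once, links are never removed, and the final graph need not be stable. Evaluating a game after one round of responses goes back to Mirrokni and Vetta [13]. We know of no earlier bounds on the distances left by one round of centrality-aware recommendations.

Two further ideas are borrowed. Lemma 4.1 adapts the girth argument for greedy spanners [2]. Lemma 5.3 adapts the Tower of Hanoi mechanism with which Lavrov, Loh and Messegué [11] built distance-uniform graphs of large diameter. Their graphs give $2^{\sqrt{\log n}-O(\log\log n)}$ in [15]. Reaching the exponent $\sqrt{2\log n}$ requires a more compact state space. Our construction must also control the best link of every user throughout the process.

## 3. PROBLEM FORMULATION

Let $G_0$ be a connected, undirected, unweighted graph on $n$ nodes, or *users*. In the current graph, the *gain* of the link $(u,v)$ for $u$ and the *best gain* of $u$ are

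$$g(u,v)=\frac1n\sum_w\big(d(u,w)-d(v,w)-1\big)^+,\qquad \Gamma(u)=\max_v g(u,v).$$

The triangle inequality and Markov's inequality give the following.

**PROPERTY 3.1.** *We have $g(u,v)\le d(u,v)$. For every $v$ and $a>0$, at most $\Gamma(u)n/a$ nodes $w$ satisfy $d(u,w)-d(v,w)\ge a+1$.*

In her *turn*, $u$ is shown a set $S$ of $k$ non-neighbors, or all of them if there are fewer. She links to each $v\in S$ independently with probability $p_{uv}$. As in [14], these probabilities belong to the user and need not be symmetric. A shortest path from $u$ uses at most one new link, so the expected reduction in her sum of distances is

$$R_u(S)=\sum_w \mathbb E\Big[\max_{v\in S\text{ accepted}}\big(d(u,w)-d(v,w)-1\big)^+\Big],\tag{1}$$

where an empty maximum is zero. CALR maximizes $R_u(S)$. *Greedy* repeatedly adds the link of largest marginal value. *TopEdges* takes the $k$ links of largest individual value. *D-Greedy* runs *Greedy* with all probabilities set to one.

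**PROBLEM 1.** [ONE PASS OF CALR]. *Every user takes exactly one turn. How large can the diameter and the average distance $n^{-2}\sum_{u,w}d(u,w)$ of the final graph be?*

In the *batch* schedule, all sets $S$ are computed on $G_0$. Otherwise each is computed on the current graph. The order is then either *arbitrary*, and may depend on the past, or *uniformly random*.

We call a recommender *$\beta$-effective*, for $0<\beta\le1$, if whenever $\Gamma(u)>0$ its set contains a node $v$ with

$$p_{uv}\,g(u,v)\ge\beta\,\Gamma(u).$$

We designate one such link in each turn. It has $p_{uv}\ge\beta$ and $g(u,v)\ge\beta\Gamma(u)$.

Suppose all non-neighbors are candidates and all $p_{uv}\ge p$. Then the three algorithms are $p$-effective, by their first choice. An exact solution is $(p/k)$-effective, since (1) is subadditive. Some assumption on the candidates is necessary: links between nodes at distance two in $G_0$ can at most halve a distance.

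As a benchmark, recommend one fixed node $o$ to everybody. The $i$-th closest node to $u$, counting $u$ itself, is within distance $i-1$ of $u$. Each node other than $o$ ends up adjacent to $o$ independently with probability at least $p$. Hence $\mathbb E\,d(u,o)\le1/p$, and the expected average distance is at most $2/p$.

## 4. UPPER BOUNDS

We first show that every node ends up close to a user who had little to gain at her turn. We then show that such users cannot be everywhere in a graph of large diameter. Throughout, the recommender is $\beta$-effective and $\Lambda$ is the final diameter.

### 4.1 Users with little to gain

We split the pass into $W$ consecutive *windows*. For an arbitrary order, $W=1$. We generate a random order by giving each user an independent uniform window and shuffling each window. Set

$$\rho=\lceil24W\ln n/\beta\rceil,\qquad t=(\lfloor\log n\rfloor+1)(\rho+1),\qquad \gamma=\lceil2t/\beta\rceil .$$

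We may assume $\rho\le n$, since otherwise the theorems below are trivial. A user is *calm* if $\Gamma(u)\le\gamma$ just before her turn.

**LEMMA 4.1 (CALM USERS).** *With probability at least $1-1/n$, the following holds for every window and every node $v$. At the end of the window, some calm user of that window is within distance $t$ of $v$.*

PROOF. Call a user *successful* if she accepts her designated link or has best gain zero. This has probability at least $\beta$, given the past.

Each ball of radius $\rho$ in $G_0$ contains at least $\rho$ users. Its number of successful users in a given window therefore dominates a binomial variable with mean $\rho\beta/W\ge24\ln n$. By the Chernoff bound, this number is below three with probability at most $n^{-3}$. So with probability at least $1-1/n$, every such ball has three successful users in every window. Assume this holds.

Call the designated link of a successful, non-calm user *long*. By Property 3.1, its endpoints were at distance more than $\beta\gamma\ge2t$ before her turn. Consider $G_0$ together with the long links. In this graph, no cycle of length at most $2t$ contains a long link, as we see by taking the last one added to the cycle.

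Suppose the claim fails for some window and some $v$. We build walks from $v$ in $\lfloor\log n\rfloor+1$ rounds. In each round, we move at most $\rho$ steps in $G_0$ to a successful user of the window and cross her designated link. All these users are within distance $t$ of $v$ at the end of the window, so they are not calm and their links are long. Distinct users have distinct links. Hence each round offers two links different from the one just crossed.

This gives more than $n$ walks with different sequences of long links. Two of them end at the same node. Their union has at most $2t$ edges, so each long link in it is a cut edge of the union. Contracting all its other edges gives a tree. Both walks become non-backtracking walks in this tree with the same endpoints. They therefore use the same sequence of long links, a contradiction. □

### 4.2 Arbitrary order

**THEOREM 4.2.** *In any order, with probability at least $1-1/n$,*
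$$\Lambda=O\big(n^{1/3}(\beta^{-1}\log n)^{4/3}\big).$$

PROOF. Apply Lemma 4.1 with $W=1$, so $\gamma=O(\beta^{-2}\log^2n)$. If $\Lambda<8\gamma$, then $\Lambda\le(8\gamma)^{2/3}n^{1/3}$ and we are done.

Otherwise, there are calm users $x,x'$ at final distance at least $\Lambda-2t$. Say $x$ moves first. At the turn of $x'$, every $w$ within distance $\Lambda/4$ of $x$ satisfies

$$d(x',w)-d(x,w)\ge\Lambda/2-2t\ge\Lambda/4+1.$$

By Property 3.1, this ball has at most $4\gamma n/\Lambda\le n/2$ nodes. It was no larger at the turn of $x$.

Now consider the graph at the turn of $x$, and let $2\le i\le s=\lfloor\Lambda/4\rfloor$. Each of the at least $n/2$ nodes outside the ball has a shortest path from $x$ through a node at distance $i$. By Property 3.1, one such node serves at most $\gamma n/(i-1)$ of them. So there are at least $(i-1)/(2\gamma)$ nodes at distance $i$. Summing over $i$ gives

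$$\frac{s(s-1)}{4\gamma}\le\frac{4\gamma n}{\Lambda}.$$

Hence $\Lambda^3=O(\gamma^2n)$. □

### 4.3 Random order

With many windows we can follow shortest paths repeatedly. We do this backwards in time, so that the later steps of the walk use only edges that were available to the earlier steps.

**THEOREM 4.3.** *In uniformly random order, with probability at least $1-1/n$,*
$$\Lambda=O\big(\beta^{-2}\,2^{\sqrt{2\log n}}\log^3n\big).$$

PROOF. Let $J=\lceil\sqrt{2\log n}\rceil+1$ and $W=J+1$. Fix an outcome of the pass that satisfies Lemma 4.1. Put $\ell_j=(j+1)2^j\gamma$, so that

$$\ell_j-\sum_{i<j}\ell_i=2^{j+1}\gamma.$$

Since $\gamma=O(\beta^{-2}J\log^2n)$, it suffices to show $\Lambda<8\ell_J$. Assume the contrary.

*Balls are small.* For any node $v$, some calm user $u$ of the last window is at final distance at least $\Lambda/2-t$ from $v$. At her turn, every $w$ within distance $\Lambda/8$ of $v$ satisfies $d(u,w)-d(v,w)\ge\Lambda/4-t\ge\Lambda/8+1$. By Property 3.1, there are at most $8\gamma n/\Lambda\le n/2$ such nodes. Thus, before the last window, every ball of radius $\Lambda/8$ has at most $n/2$ nodes.

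*A random walk.* Start at any node. For $j=J,J-1,\dots,1$, do the following, breaking ties by a fixed rule.

1. Move at most $t$ steps to a calm user $u_j$ of window $j$, using edges present at the end of that window. Let $d_j$ denote distance just before the turn of $u_j$.
2. Draw a uniform node $w_j$. Abort if $d_j(u_j,w_j)\le\Lambda/8$.
3. Move $\ell_j$ steps along a $d_j$-shortest path towards $w_j$.

The walk finishes with probability at least $2^{-J}$. Suppose it finishes at $z$. All moves with index $i<j$ use edges that were present before window $j$. Therefore, for every $j$,

$$d_j(u_j,w_j)-d_j(z,w_j)\ \ge\ \ell_j-\sum_{i<j}(\ell_i+t)\ \ge\ 2^j\gamma+1.\tag{2}$$

Now fix a node $z$ in advance. The draws before $w_j$ determine $u_j$ and $d_j$. Given these draws, Property 3.1 shows that (2) has probability at most $2^{-j}$. A union bound over $z$ gives

$$2^{-J}\le n\,2^{-J(J+1)/2}.$$

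This contradicts $J(J-1)/2>\log n$. □

## 5. LOWER BOUNDS

In this section all non-neighbors are candidates. When $k=1$, exact CALR, *Greedy* and *TopEdges* coincide. *D-Greedy* ignores probabilities, so Theorem 5.2, which uses unequal ones, is the one result in the paper that we do not claim for it.

### 5.1 One snapshot

**PROPOSITION 5.1.** *Let $k=1$, let all probabilities be equal, and let $4$ divide $n$. On the $n$-cycle, the batch schedule leaves average distance at least $n/8$.*

PROOF. Linking node $0$ to node $a$ leaves it the distance sum $\lfloor(a+1)^2/4\rfloor+\lfloor(n-a+1)^2/4\rfloor-1$. This is uniquely minimized at $a=n/2$, so every new link joins antipodal nodes. Identifying antipodal nodes does not increase distances. It yields a cycle on $n/2$ nodes, whose average distance is $n/8$. □

### 5.2 A bad order

We arrange for the most central part of the graph to move. Each user takes her turn as it passes her, when no distant link is much better than a nearby one.

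**THEOREM 5.2.** *There is a constant $p_0>0$ such that, for infinitely many $n$, some graph, order, and probabilities $p_{uv}\in\{p_0,1\}$ make exact CALR with $k=1$ leave average distance $\Omega(n^{1/3})$.*

PROOF. *The graph.* Let $M$ be large. For each pair of distinct $a,b\in\mathbb Z_M$, create the path

$$(a,b,0),\dots,(a,b,2M),\ \text{19 middle nodes},\ (b,a,2M),\dots,(b,a,0).$$

For each $a$, add *hubs* $h_{a,0},\dots,h_{a,M}$. Join $h_{a,0}$ to every $(a,b,0)$. For $j\ge1$, attach $h_{a,j}$ as a pendant node to $(a,a+1,2j-2)$. Then $n=\Theta(M^3)$ and the diameter is $O(M)$.

The *pair* of a path node is $\{a,b\}$, and the pair of $h_{a,j}$ is $\{a,a+1\}$. Only an $O(1/M)$ fraction of the nodes have a pair that meets a given pair.

*The order and the prescribed links.* In phase $j=1,\dots,M$, we perform the following steps. Each step is completed for all $a,b$ before the next begins.

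1. $h_{a,j}$ links to $h_{a,j-1}$.
2. $(a,b,2j)$ links to $h_{a,j}$.
3. $(a,b,2j-1)$ links to $h_{a,j}$.
4. In phase 2 only, $h_{a,0}$ and $(a,b,0)$ link to $h_{a,2}$.

Finally, each middle node of the pair $\{a,b\}$ links to whichever of $h_{a,M},h_{b,M}$ has the larger gain.

We will show that at every turn the prescribed link has gain at least $1/3$, and every link has gain at most a constant $C$. We then give each user probability $1$ for her prescribed link and $p_0=1/(4C)$ for all others. By induction, CALR follows the prescription.

*Gains in phase $j$.* Let *zone* $a$ consist of the nodes $(a,b,i)$ with $i\le2j$ and the hubs $h_{a,i}$ with $i\le j$. Its *ports* are the nodes $(a,b,2j)$. Zones are connected only by the paths between ports, called *bridges*, of length $m=20+4(M-j)$. The remaining hubs are pendant.

The current user $x$ lies in some zone $a$. Both $x$ and the ports of that zone are within distance 3 of $h_{a,j-1}$. The same holds for the ports of every other zone and its own hub, so $d(x,z)\le m+12$ for every port $z$.

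Let $w$ have pair $\{c,c'\}$, and let $y$ have a disjoint pair. A path from $y$ to $w$ first enters zone $c$ or $c'$ at a port $z$, after crossing a whole bridge. Hence $d(x,w)\le d(y,w)+12$. The other nodes $w$ contribute $O(1/M)\cdot O(M)$ to $g(x,y)$. Thus $g(x,y)=O(1)$.

Now let the pair of $w$ be disjoint from that of $x$. A shortest path from $x$ to $w$ crosses exactly one bridge before its first port $z$ in zone $c$ or $c'$, since $2m>m+12$. So it passes through a port $(a,c,2j)$ with $c$ outside the pair of $x$. Within a zone, changing paths requires visiting a hub of that zone. The prescribed link therefore changes the distance from $x$ to this port as follows.

| Step | Before | After |
|---|---|---|
| 1 | $\ge5$ | $\le4$ |
| 2, port has taken its turn | $\ge4$ | $\le2$ |
| 2, port has not taken its turn | $\ge6$ | $\le5$ |
| 3 and 4 | $\ge3$ | $\le2$ |

In step 2, $x$ needs three steps to reach a hub of the zone. In steps 3 and 4, $x$ and the port have no common neighbor. So the link shortens the distance to every such $w$, and its gain is at least $1-O(1/M)$.

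*Gains of middle nodes.* The middle nodes, the ports of phase $M$, and the hubs $h_{a,M}$ form a set of constant diameter. It contains the current user $x$ and meets every path between nodes with disjoint pairs. As before, all gains of $x$ are $O(1)$.

Let $x$ have pair $\{a,b\}$, and let $w$ have a disjoint pair. Some shortest path from $x$ to $w$ visits $h_{a,M}$ or $h_{b,M}$. Indeed, a path avoiding both must cross zone $a$ or $b$ between two ports, and it can be rerouted through their common neighbor at no cost. Neither hub is adjacent to $x$, so one of the two links has gain at least $1/2-O(1/M)$.

*The final graph.* Give $(a,b,i)$ level $i/2$, give $h_{a,j}$ level $j$, and give the middle nodes level $M$. Every edge changes the level by at most 2. A path between nodes with different first indices visits a middle node. Two such nodes of level at most $M/2$ are thus at distance at least $M/2$, and they form a constant fraction of all pairs. □

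### 5.3 A graph that is bad in every order

Fix $k$, and let all probabilities equal $p\in(0,1]$. For a large integer $\lambda$, put

$$D=2^\lambda-1,\qquad r=20k^3,\qquad q=3r\lambda^3.$$

Constants may depend on $k$, and $o(1)$ refers to $\lambda\to\infty$. We build a graph in which almost all distances are close to $D$. Every user will have $k$ *partners* whose links are optimal for her, but shorten these distances by only a constant.

**Shapes.** We use an auxiliary rooted tree made of *segments*. A segment of level $j\in\{0,\dots,\lambda-1\}$ is a path with $2^j$ edges. The root starts $q$ segments of level 0. The lower end of each segment of level $j<\lambda-1$ starts two segments of level $j+1$. The set $T$ of leaves lies at depth $D$. The $q$ subtrees at the root are *branches*, and $b(s)$ is the branch of the leaf $s$.

A *shape* is a subtree $X$ with $D$ edges that contains the root and can be partitioned into downward paths whose lengths have pairwise disjoint sets of binary ones. There are at most $\lambda$ such paths. Let $X(s)$ be the number of edges of $X$ on the path from the root to $s$. That path is itself a shape, denoted $X_s$.

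**LEMMA 5.3 (SHAPES).**

*(a) There are at most $2^{\lambda^2/2+O(\lambda\log\lambda)}$ shapes.*

*(b) The average of $X(s)$ over $s\in T$ is at most $\lambda^2/q$.*

*(c) If $X(s)<D$, then deleting one edge and adding one edge gives a shape $X'$ with $X'(s)=X(s)+1$.*

PROOF. If one path of the partition ends where another starts, we may concatenate them. So assume that all paths end at leaves of $X$.

(a) Order the paths by the depth of their start. Each starts at the root or at a branching node on an earlier path, which leaves at most $\lambda^2+1$ choices. There are at most $\lambda^\lambda$ ways to distribute the bits. A path with $f$ branching nodes in its interior has length at least $2^f$. So a path whose highest bit is $i$ has at most $q2^i$ possible routes. The highest bits are distinct, so the total is at most $(\lambda(\lambda^2+1)q)^\lambda\,2^{\lambda^2/2}$.

(b) An edge of level $j$ lies above a $2^{-j}/q$ fraction of the leaves. Each of the at most $\lambda$ paths therefore contributes at most $\lambda/q$.

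(c) Let $v$ be the last node of $X$ on the way to $s$, and let $e$ be the next edge. Let $B$ be the path ending at $v$ if $v$ is a leaf of $X$, and the empty path at $v$ otherwise. Then $|B|<D$. Let $i$ be the lowest zero bit of $|B|$.

The lengths sum to $2^\lambda-1$, so another path $A$ owns bit $i$. It owns no lower bit, since those belong to $B$. Delete the last edge of $A$ and append $e$ to $B$. This exchanges bit $i$ with the bits below it. The deleted edge is not on the way to $v$, so the result is the required shape. □

**Core nodes.** A *state* is a pair $\sigma=(X,b^*)$ of a shape and a *marked* branch. A branch is *special* for the state if it is marked or contains an edge of $X$. At most $\lambda+1$ branches are special.

Split the branches into three equal classes, of *colors* 1, 2 and 3. For each state $\sigma$ and color $c$, partition class $c$ into *blocks* $A_{\sigma,c,i}$, $i\in\mathbb Z_r$, of $\lambda^3$ branches each. We require blocks of different states to share at most $2\lambda^3/r$ branches. Independent random partitions achieve this. Indeed, an intersection is hypergeometric, and exceeds twice its mean with probability at most $e^{-\lambda^3/(3r)}$ [8], while there are only $2^{O(\lambda^2)}$ pairs of blocks.

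The *core nodes* are the triples $x=(\sigma,c,i)$. Define

$$P_x=A_{\sigma,c,i},\qquad Z_x=A_{\sigma,c,i+1}\cup\dots\cup A_{\sigma,c,i+k}.$$

The *partners* of $x$ are $(\sigma,c,i+1),\dots,(\sigma,c,i+k)$. Their sets $P$ partition $Z_x$. Their sets $Z$ avoid $P_x$, because $r>2k$.

The *height* of $x$ at a leaf $s$ is $H_x(s)=2+X(s)$ if $b(s)$ is special. Otherwise it is $2$ if $b(s)\in P_x$, it is $0$ if $b(s)\in Z_x$, and it is $1$ in the remaining case. Two distinct core nodes are adjacent if their heights differ by at most one at every leaf.

**LEMMA 5.4 (CLIMBING).** *If $x$ is a core node and $H_x(s)<D+2$, then $x$ has a neighbor $y$ of color 1 or 2 with $H_y(s)=H_x(s)+1$. If $H_x(s)=1$, then $y$ can be chosen with the same shape and with marked branch $b(s)$.*

PROOF. Give $y$ a color in $\{1,2\}$ different from that of $x$. Choose its state as follows.

- If $H_x(s)=0$, keep the state of $x$.
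- If $H_x(s)=1$, keep the shape and mark $b(s)$.
- If $H_x(s)\ge2$, then $H_x(s)=2+X(s)$. Take $X'$ from Lemma 5.3(c). Mark the branch that lost its only edge if there is one, and mark $b(s)$ otherwise.

Choose the index of $y$ so that the marked branch of $x$ is not in $Z_y$. In each case $H_y(s)=H_x(s)+1$.

It remains to check adjacency. On a branch special for both nodes, the shapes differ by at most one in depth. On a branch special for neither, one of the two heights is 1, since the colors differ. A branch special only for $y$ must be $b(s)$, and there the height rises from 1 to 2 or from 2 to 3. A branch special only for $x$ must be its marked branch and contain no edge of $X$. There the height changes from 2 to 1 or 2. □

**Outer nodes.** Most users are of a second kind. For each $s\in T$ and $i\in\mathbb Z_r$, create $N$ *outer nodes at $s$*. Such a node $w$ has the same set $Z_w$ and the same partners as the core node $((X_s,b(s)),3,i)$. We set $P_w=\emptyset$, and its only special branch is $b(s)$.

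Its height is $D+3$ at $s$, and $2+X_s(s')$ at the other leaves $s'$ of $b(s)$. Elsewhere its height is $0$ on $Z_w$ and $1$ outside $Z_w$.

We join $w$ to every core node that has shape $X_s$, color 1 or 2, and a marked branch outside $Z_w$. Since $Z_w$ has color 3, heights differ by at most one along these edges as well.

Let $n_0$ be the number of core nodes. Given a large $n$, choose the largest $\lambda$ with $\lambda D(n_0+r|T|)\le n$, and then the largest $N$ that fits. Add fewer than $r|T|$ *spare* outer nodes, of any type, to reach exactly $n$ nodes. By Lemma 5.3(a),

$$\lambda\ge\sqrt{2\log n}-O(\log\log n).\tag{3}$$

Let $\bar H_x=\max(H_x,1)$ if $x$ has taken her turn, and $\bar H_x=H_x$ otherwise.

**LEMMA 5.5 (DISTANCES).** *Suppose every link added so far joins a user to one of her partners. For every node $x$ and every outer node $w$ at $s$,*

$$D+3-\bar H_x(s)\ \le\ d(x,w)\ \le\ D+3-H_x(s)+\pi_x(w),$$

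*where $0\le\pi_x(w)\le3$. If $b(s)$ is not special for $x$, then $\pi_x(w)\in\{0,1\}$, and $\pi_x(w)=1$ for at most a $k/r$ fraction of the non-spare outer nodes at $s$.*

PROOF. For the lower bound, we check that $\bar H$ changes by at most one along every edge. Raising a height from 0 to 1 preserves this on the original edges.

Consider a link from a user $u$ to her partner $y$. They have the same special branches, on which their heights differ by at most one. Elsewhere $\bar H_u\in\{1,2\}$, and $\bar H_u=2$ only on $P_u$, which avoids $Z_y$. This proves the claim. The lower bound follows from $\bar H_w(s)=D+3$.

For the upper bound, first let $x$ be a core node. By Lemma 5.4, we reach a core node $z$ of shape $X_s$ in $D+2-H_x(s)$ steps. Pick a branch that is not special for $z$ and has a color in $\{1,2\}$ different from that of $z$. Its height is 1, so Lemma 5.4 gives a neighbor of $z$ with shape $X_s$ that marks it. This neighbor is adjacent to all outer nodes at $s$. Thus $\pi_x(w)\le1$.

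If $b(s)$ is not special for $x$, we have climbed at least one step, so $z$ has color 1 or 2. Then $z$ itself is adjacent to $w$ unless its marked branch lies in $Z_w$. This happens for at most $k$ of the $r$ indices.

Finally, let $x$ be an outer node. If $b(s)$ is not special for $x$, the first step can also climb. From height 0, take any neighbor. From height 1, take a neighbor that marks $b(s)$. If $b(s)$ is special, step to any neighbor, which costs at most two extra steps. □

In particular, the graph is connected and has diameter $O(D)$. Core and spare nodes together make up at most a $1/(\lambda D)$ fraction of the nodes, so as targets they contribute $o(1)$ to any gain. Below, fractions refer to the non-spare outer nodes. Let $\alpha=1/(3r)$ be the fraction of them that lie at the leaves of one block.

**LEMMA 5.6 (PARTNERS WIN).** *Under the assumption of Lemma 5.5, let $x$ be the next user, and let $S$ be any set of fewer than $k$ candidates. Adding a partner not in $S$ increases $R_x(S)$ by at least $pn(0.7\alpha-o(1))$. Adding a non-partner increases it by at most $pn(0.2\alpha+o(1))$.*

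PROOF. Write $\delta_y(w)=(d(x,w)-d(y,w)-1)^+$. Since $\bar H_x=H_x$, Lemma 5.5 gives, for $w$ at $s$,

$$\delta_y(w)\le\big(\bar H_y(s)-H_x(s)+\pi_x(w)-1\big)^+.$$

The branches special for $x$ or $y$ form an $O(\lambda/q)$ fraction. On them $\delta_y(w)\le5+Y(s)$, where $Y$ is the shape of $y$, taken to be $X_{s'}$ if $y$ is an outer node at $s'$. By Lemma 5.3(b), these branches contribute $O(\lambda^2/q)=o(1)$ to $g(x,y)$.

On any other branch $b$, the heights lie in $\{0,1,2\}$ and $\pi_x\le1$. Hence

$$\delta_y(w)\le\mathbf 1[b\in Z_x\cap P_y]+\pi_x(w)\,\mathbf 1[b\in Z_x\cup P_y].\tag{4}$$

If $y$ is not a partner, the choice of blocks bounds the average of the first term by $2k\alpha/r$. The average of the second is at most $(k/r)(k+1)\alpha$. Therefore

$$g(x,y)\le4k^2\alpha/r+o(1)\le0.2\alpha+o(1).\tag{5}$$

By (1), this proves the second claim.

Now let $y$ be a partner, and consider the nodes $w$ on the non-special branches of $P_y\subseteq Z_x$. They form a fraction $\alpha-o(1)$. From these, discard two groups:

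- those with $\pi_x(w)=1$ or $\pi_y(w)=1$, a fraction at most $2k\alpha/r\le0.1\alpha$;
- those with $\delta_{y'}(w)>0$ for some non-partner $y'\in S$, a fraction at most $4k^3\alpha/r+o(1)=0.2\alpha+o(1)$ by (5).

Each remaining $w$ has $d(x,w)\ge D+3$ and $d(y,w)\le D+1$, so $\delta_y(w)\ge1$. By (4), no other partner helps it either. Adding $y$ thus increases its term in (1) by at least $p$. □

**THEOREM 5.7.** *Fix $k$ and a common acceptance probability $p\in(0,1]$. For every large $n$, there is a connected graph on $n$ nodes with the following property. For every order and every outcome of the acceptances, one pass of exact CALR, Greedy, TopEdges or D-Greedy leaves average distance at least $2^{\sqrt{2\log n}}/(\log n)^{O(1)}$.*

PROOF. We show by induction that every user is shown exactly her $k$ partners. By Lemma 5.6, the partners have positive gain, so they are candidates. A set of size $k$ containing a non-partner is improved by exchanging it for a missing partner. This settles exact CALR.

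The same lemma shows that *Greedy* and *TopEdges* always prefer an unused partner to a non-partner. Its case $p=1$ covers *D-Greedy*.

Lemma 5.5 therefore applies to the final graph. Outer nodes at leaves of different branches are at distance at least $D+2$, and they form a $1-o(1)$ fraction of all pairs. The result follows from (3). □

## 6. CONCLUSIONS

We determined, up to polylogarithmic factors, the worst-case distances left by one pass of centrality-aware recommendations. With constant $k$, unrestricted candidates, and probabilities bounded below by a constant, the three schedules give $n$, $n^{1/3}$ and $2^{\sqrt{2\log n}}$. Recomputing recommendations between users and randomizing their order each give a large improvement in the worst case. Even together, they do not guarantee polylogarithmic distances.

Our $\Omega(n^{1/3})$ bound uses unequal probabilities, and we do not know the worst order when all probabilities are equal. It also remains to analyze short candidate lists produced by a link predictor, and probabilities that decay polynomially with distance.
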